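# Delay Robustness of Consensus Algorithms: Deciding When Persistent Connectivity Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-strong connectivity of the persistent graph is necessary for consensus in time-varying averaging algorithms. It is sufficient for some families of communication graphs, such as the undirected ones, and insufficient for others. We characterize all families for which it is sufficient, in the following setting. The graphs of the family are switched arbitrarily, simultaneously active weights are comparable up to an arbitrary constant factor, and delays are bounded. The weights have uniformly bounded local integrals (continuous time) or uniformly positive diagonals (discrete time). The criterion is combinatorial, is the same in both time scales, and can be checked in time $2^{\mathrm{poly}(n)}$ for $n$ agents. When it holds, disagreement is halved after a bounded number of connected intervals, however long they are. When it fails, there is a discrete-time counterexample with uniformly positive weights and delays at most $8n^2$. The proof computes the possible zero patterns of limits of products of stochastic matrices that have prescribed supports and whose positive entries are bounded below by an unspecified constant.

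## I. Introduction

In an averaging algorithm, each agent moves its value towards those of its current neighbors. Consensus from every starting time requires that the arcs of infinite total weight form a quasi-strongly connected graph [7]. This *persistent connectivity* is not sufficient [3], because the effect of a short interaction may be almost undone by a long one that follows it.

Two kinds of extra hypotheses are commonly used to exclude this. The first limits the amount of interaction between the moments at which connectivity is renewed. The second imposes reciprocity [3]–[6], [9]. Proskurnikov and Calafiore [1], [2] developed both for algorithms with delays. Their aperiodic quasi-strong connectivity (AQSC) differs from persistent connectivity by a single requirement: the weights accumulated over each connected interval must be bounded. They also showed that type-symmetric networks need no such requirement.

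This leaves a structural question. Suppose that only the family of possible communication graphs is known, and nothing about the order or duration of their appearances. For which families can the boundedness requirement be dropped, so that the necessary condition becomes sufficient?

The corresponding question for *all* switching sequences, with no connectivity hypothesis, has finite combinatorial answers [10]–[12]. Persistent connectivity is harder to handle. A counterexample must use each arc of a spanning tree infinitely often and cancel its effect with ever greater precision. This leads to limits of long products of stochastic matrices, as in the value 1 problem for probabilistic automata. That problem is undecidable [13], even if the transition probabilities are unspecified constants [15].

This paper makes two contributions. **First**, we give a necessary and sufficient, decidable condition on the family of graphs, assuming bounded delays, comparable simultaneous weights and the regularity conditions of [1] (Theorem 1). **Second**, we compute the zero patterns of the limit products when the positive entries may vary in time and are bounded below by some constant (Theorem 3). This class of products is invariant under Doob's transform, which is what allows the numerical values of the weights to be eliminated.

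Section II introduces notation and Section III states the problem. Section IV presents the criterion and compares it with earlier work. Section V gives extensions, Section VI contains the proofs, and Section VII concludes.

## II. Preliminaries

Let $\mathcal V$ be a set of $n\ge2$ agents. An arc $(j,i)$, $j\neq i$, means that $j$ influences $i$. A graph is *rooted* (quasi-strongly connected) if some node has a walk to every other node. The *spread* of a vector $z$ is $\max z-\min z$.

Let $Q$ be a set of $N$ *states*. A *relation* is a subset of $Q\times Q$ with no empty row. Relations are multiplied as Boolean matrices, and $I$ is the identity. The *support* of a matrix is the set of its positive entries. A set $S\subseteq Q$ is *closed* for $R$ if $k\in S$ and $(k,l)\in R$ imply $l\in S$.

Let $R=R^2$. A state $l$ is *recurrent* if $(l,k)\in R$ implies $(k,l)\in R$. The recurrent states form disjoint *classes*, and every row of $R$ contains a whole class. Put
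$$R^\sharp=\{(k,l)\in R:\ l\text{ is recurrent}\}.$$
If a stochastic matrix $P$ has support $R$, then $\lim P^m$ has support $R^\sharp$. We call $F$ *reduced* if $F=F^2=F^\sharp$. Every $R^\sharp$ is reduced. An idempotent stochastic matrix with reduced support $F$ has the form
$$E=\sum_a u_av_a^\top,\qquad v_a^\top u_b=\delta_{ab},\tag{1}$$
where $a$ ranges over the classes, $v_a$ is a positive distribution on class $a$, and $u_a$ is the vector of absorption probabilities.

## III. Problem setup. A necessary condition

We consider the algorithms
$$\dot x_i(t)=\sum_{j\ne i}a_{ij}(t)\big[x_j(t-h_{ij}(t))-x_i(t)\big],\tag{2}$$
$$x_i(t+1)=x_i(t)+\sum_{j\ne i}a_{ij}(t)\big[x_j(t-h_{ij}(t))-x_i(t)\big].\tag{3}$$
The following conditions, taken from [1], always apply.

**Assumption 1.** The weights are nonnegative and $0\le h_{ij}(t)\le\bar h<\infty$. In (2), weights and delays are measurable and $\sup_t\int_t^{t+1}a_{ij}<\infty$. In (3), delays are integers and $a_{ii}(t)=1-\sum_{j\ne i}a_{ij}(t)$ is uniformly positive.

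Let $\Delta(t)$ be the spread of all values $x_i(s)$ with $t-\bar h\le s\le t$. The upper and lower envelopes of these values are monotone [1]. *Consensus* therefore means that $\Delta(t)\to0$ for every starting time and every bounded initial condition.

The *persistent graph* consists of the arcs with $\int_0^\infty a_{ij}=\infty$. An interval is *$\varepsilon$-connected* if the arcs whose weights have integral at least $\varepsilon$ over it form a rooted graph. In discrete time, integrals are replaced by sums. The persistent graph is rooted if and only if there are infinitely many consecutive $\varepsilon$-connected intervals. This is necessary for delay-robust consensus [1], [7].

**Definition 1.** Let $\mathfrak G$ be a family of graphs on $\mathcal V$. An algorithm is a *$\mathfrak G$-algorithm* if

1. for each $t$, the graph $\mathcal G(t)$ of arcs with positive weight belongs to $\mathfrak G$ or has no arcs;
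2. for some constant $K$, the ratio of the weights of any two arcs of $\mathcal G(t)$ is at most $K$ for all $t$.

No dwell time or lower bound on the weights is imposed. Condition 2 holds in the classical discrete-time model [3], [4], in which all positive weights are at least some $\eta>0$.

**Problem.** Find all families $\mathfrak G$ such that every $\mathfrak G$-algorithm with a rooted persistent graph establishes consensus.

## IV. A necessary and sufficient condition: absence of splits

### A. Saturation of a set of relations

**Definition 2.** A *scheme* $S=(U,T,Z;i,j)$ consists of relations $U\subseteq T\subseteq Z$ and a *mark* $(i,j)\in T$ such that
$$(k,l)\in T\setminus U\ \Longrightarrow\ (k,j)\in T\text{ and }(i,l)\in T.\tag{4}$$
We write $U_S,T_S,Z_S$ for its relations. Schemes with marks $(i,y)$ and $(y,j)$ are multiplied componentwise. The product satisfies (4) with the mark $(i,j)$.

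A scheme describes a family of limit products with a small parameter. Entries outside $U$ tend to zero. Entries outside $T$ are negligible compared with those in $T$. Entries outside $Z$ are exactly zero.

**Definition 3.** A *channel* with mark $(i,j)$ is a tuple of schemes $(H,L,C,M,J)$ with marks $(i,p),(p,p),(p,q),(q,q),(q,j)$ such that
$$L^2=L,\quad M^2=M,\quad HL=H,\quad LCM=C,\quad MJ=J.$$
With it we associate
$$W=Z_HT_CZ_J,\qquad W^\infty=Z_H\,(U_LT_C\cup T_CU_M)\,Z_J,$$
$$A=\{k:(k,p)\in T_H\},\qquad B=\{l:(q,l)\in T_J\}.$$
The sets $A'\supseteq A$ and $B'\supseteq B$ are defined in the same way from $Z_H$ and $Z_J$. Note that $A'\times B'\subseteq W$.

A channel describes a rare passage from $A$ to $B$. The relation $W^\infty$ collects the transitions that may be infinitely more likely than this passage.

**Definition 4.** Given a set $\mathcal A$ of relations, let $\mathcal R=\mathcal R(\mathcal A)$ and $\mathcal S$ be the smallest sets of relations and schemes obeying the following rules.

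- **(R1)** $\mathcal R$ contains $I$, all members of $\mathcal A$, and $Z_S$ for every $S\in\mathcal S$. If $R\in\mathcal R$ and $(i,j)\in R$, then $\mathcal S$ contains the *flat* scheme $(R,R,R;i,j)$.
- **(R2)** $\mathcal S$ is closed under products. Hence so is $\mathcal R$.
- **(R3)** If $R=R^2\in\mathcal R$, then $R^\sharp\in\mathcal R$. If also $(i,i)\in R$, then
$$\big(R^\sharp,\ R^\sharp\cup R\{(i,i)\}R,\ R;\ i,i\big)\in\mathcal S.$$
- **(R4)** Let $F\in\mathcal R$ be reduced, and consider a channel made of schemes from $\mathcal S$, with mark $(i,j)\notin F$. Suppose that the relations of $H$ are unchanged by left multiplication by $F$, those of $J$ are unchanged by right multiplication by $F$, and $W^\infty\subseteq F$. Then
$$\big(F,\ F\cup(A\times B),\ F\cup(A'\times B');\ i,j\big)\in\mathcal S.$$

Rule (R3) describes a long repetition. Rule (R4) repeats a rare passage until its effect becomes visible. There are $2^{O(N^2)}$ schemes, so $\mathcal R$ can be computed in time $2^{O(N^2)}$.

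### B. Consensus criteria

To treat all delay bounds at once, give each agent two memory cells and put $Q=\mathcal V\times\{0,+,-\}$. A *block* with $k\ge0$ steps transforms $z\in\mathbb R^Q$ into $z'$ as follows.

1. Set $y_i(0)=z_{i0}$.
2. For $u=1,\dots,k$, choose a graph in $\mathfrak G$. For each of its arcs $(j,i)$, choose one of $z_{j+},z_{j-},y_j(0),\dots,y_j(u-1)$. Let $y_i(u)$ be an average, with positive weights, of $y_i(u-1)$ and the numbers chosen for the arcs entering $i$.
3. Set $z'_{i0}=y_i(k)$, and choose $z'_{i+}$ and $z'_{i-}$ among $y_i(0),\dots,y_i(k)$.

Thus $z'=Pz$ with $P$ stochastic. The *type* of the block is $(R,\mathcal G)$, where $R$ is the support of $P$ and $\mathcal G$ is the union of the graphs used.

The set of inputs on which $y_i(u)$ depends grows with $u$. A step that enlarges neither one of these sets nor the union graph can be deleted without changing the type. Hence **every block can be shortened to at most $4n^2$ steps**, and all types can be listed in time $2^{\mathrm{poly}(n)}$. Let $\mathcal A$ be the set of their relations.

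**Definition 5.** A type $(R,\mathcal G)$ is *harmless* for disjoint nonempty sets $S_1,S_2\subseteq Q$ if both sets are closed for $R'RR''$, for some $R',R''\in\mathcal R(\mathcal A)$. The pair $S_1,S_2$ is a *split* if the union of the graphs of its harmless types is rooted.

**Theorem 1.** Under Assumption 1, the following statements about $\mathfrak G$ are equivalent.

1. Every $\mathfrak G$-algorithm (2) with a rooted persistent graph establishes consensus.
2. Every $\mathfrak G$-algorithm (3) with a rooted persistent graph establishes consensus.
3. Statement 2 holds for the algorithms whose positive weights are uniformly positive and whose delays are at most $8n^2$.
4. There is no split.

In particular, they can be decided in time $2^{\mathrm{poly}(n)}$. If they hold, then for every $\varepsilon>0$ there is $m$ such that, for any $\mathfrak G$-algorithm, $\Delta$ decreases at least by half over any $m$ consecutive $\varepsilon$-connected intervals. The number $m$ depends only on $\mathfrak G$, $\varepsilon$, $K$ and the bounds in Assumption 1.

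In the classical discrete-time model one can also prescribe the delay bound, including $\bar h=0$. Take $Q=\mathcal V\times\{0,\dots,\bar h\}$, and use as blocks the single steps of (3) acting on $(x(t),\dots,x(t-\bar h))$.

**Theorem 2.** With these blocks, there is no split if and only if every $\mathfrak G$-algorithm (3) with uniformly positive nonzero weights, delays at most $\bar h$ and a rooted persistent graph establishes consensus.

Both theorems rest on a result about matrices. For a stochastic matrix $P$ and a positive vector $g$, define the *tilt* (Doob transform) by
$$P^{[g]}(k,l)=P(k,l)\,g_l/(Pg)_k.$$
It is stochastic and has the same support as $P$.

**Theorem 3.** Let $\mathcal A$ be any set of relations on $Q$.

**(a)** Fix $\eta>0$. Every limit of products of stochastic matrices with supports in $\mathcal A$ and positive entries at least $\eta$ has its support in $\mathcal R(\mathcal A)$.

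**(b)** For each $R\in\mathcal A$, fix a stochastic matrix $P_R$ with support $R$. Let $\mathcal K_s$ be the closure of the set of finite products of the tilts $P_R^{[g]}$, $1\le g_k\le s$, including the empty product. For some $s$, every member of $\mathcal R(\mathcal A)$ is the support of a matrix in $\mathcal K_s$.

### C. Comparison with alternative criteria

*1) A simple split.* Let $\bar h=0$, and let $\mathfrak G$ consist of the four one-arc graphs of the path $1-2-3$. Put $R_{ij}=I\cup\{(i,j)\}$. The sets $\{1\}$ and $\{3\}$ are closed for $R_{21}$, $R_{23}$, $R_{12}R_{21}^\sharp$ and $R_{32}R_{23}^\sharp$, so they form a split. This is the mechanism of Moreau's counterexample [3].

*2) Sufficient conditions.* For a single graph, Definition 1 is an arc-balance condition [7]. For undirected graphs it implies type-symmetry. These families have no split, by [1] and Theorem 1. Other sufficient graph conditions appear in [5], [8]. Theorem 1 does not contain the results of [1] in full. AQSC is a condition on one signal, and type-symmetric weights on different edges need not be comparable.

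*3) Probabilistic automata.* Products and the operation $\sharp$ generate the Markov monoid of [14], which decides the value 1 problem for *leaktight* automata. Schemes and channels account for the accumulation of rare transitions, which that monoid does not record. Theorem 3 is consistent with the undecidability result of [15], where the probabilities are constant in time. The factorization in Subsection VI-E is in the spirit of Simon's theorem [16], and the resets in Subsection VI-D use Nummelin's splitting idea [17].

## V. Further extensions

*A. Nonlinear couplings.* In continuous time, Definition 1 is invariant under multiplication of the weights by gains bounded away from zero and infinity. Consider vector values and couplings $\psi_{ij}(y,z)(y-z)$ with continuous $\psi_{ij}>0$. Each solution is bounded and solves a linear algorithm with such gains [1]. Absence of splits is therefore also necessary and sufficient for statement 1 of Theorem 1 to hold for all these couplings.

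*B. Automata with time-varying probabilities.* Prescribe the supports of the transitions of a probabilistic automaton, and let the probabilities be chosen anew at each step, together with the letter. Is there an $\eta>0$ such that, with all positive probabilities at least $\eta$, the acceptance probability can be made arbitrarily close to one? By Theorem 3, this holds if and only if some member of $\mathcal R$ relates the initial state only to accepting states. The question is thus decidable.

## VI. Technical proofs

From now on, all schemes belong to $\mathcal S$, including those that make up channels.

### A. Proof of Theorem 3(b)

The identities $(P^{[g]})^{[g']}=P^{[gg']}$ and $(P_1P_2)^{[g]}=P_1^{[P_2g]}P_2^{[g]}$ show that a tilt of a member of $\mathcal K_s$ belongs to some $\mathcal K_{s'}$.

Call a relation *realized* if it is the support of a member of some $\mathcal K_s$. Call a scheme $S$ realized if $Z$ is realized and the following holds. For every $\nu$ there are $s$ and matrices $S(\gamma)\in\mathcal K_s$, defined for all small $\gamma>0$, such that
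$$S(\gamma)\ge\gamma\text{ on }T,\qquad S(\gamma)\le\gamma^\nu\text{ off }T,\qquad S(\gamma)=0\text{ off }Z,\tag{5}$$
and $S(\gamma)\to0$ off $U$ as $\gamma\to0$.

It suffices to show that the rules preserve realizability. This is clear for (R1). For (R2), use $S(\sqrt\gamma)S'(\sqrt\gamma)$ with the exponent $2\nu+1$.

**Rule (R3).** Let $P$ realize $R$. Then $\lim P^m$ realizes $R^\sharp$, and also the scheme if $i$ is recurrent. Otherwise, put $D=\{k:(i,k),(k,i)\in R\}$. Tilt $P$ by the vector equal to $s^2$ on $D$, to $s$ on the recurrent states, and to $1$ elsewhere.

Every row of $R$ contains a recurrent state. So for large $s$, the tilt $\tilde P$ has spectral radius $\lambda\in[1/2,1)$ on $D$, and its restriction to the other nonrecurrent states has row sums at most $2^{-\nu-1}$. The entries of $\tilde P^m$ are at least $c\lambda^m$ on $T$ and tend to zero off $R^\sharp$. Off $T$ they are at most $2^{-(\nu+1)m}$, because a contributing path avoids both $D$ and the recurrent states. Take the largest $m$ with $c\lambda^m\ge\gamma$.

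**Rule (R4).** Fix a large $\nu$ and a small $\gamma$, and put $\gamma_u=\gamma^{2^u}$. Consider
$$V=H(\gamma_0)L(\gamma_1)\cdots L(\gamma_d),\quad V'=M(\gamma_d)\cdots M(\gamma_1)J(\gamma_0),\quad P=V\,C(\gamma_d)\,V'$$
as $d\to\infty$. We have $P\ge\gamma_d^5$ on $A\times B$. Quantities $O(\gamma_{d-2}^\nu)=o(\gamma_d^5)$ will be called negligible. The entries of $V$ off $Z_HT_L$ are negligible.

*Step 1.* Let $(k,z)\notin Z_HU_LT_L$ and $k_0\in A$. We claim that $V(k,z)\to0$ and
$$V(k,z)\le\alpha_kV(k_0,z)+\text{negligible},\tag{6}$$
where $\alpha_k=\gamma^{-5}$ on $A$, $\alpha_k=\gamma^{\nu-5}$ on $A'\setminus A$, and $\alpha_k=0$ off $A'$.

Consider paths $k,y_0,\dots,y_d=z$, in which step $u$ ends at $y_u$. Up to a negligible error, the last three steps lie in $T_L$. By the choice of $(k,z)$, steps $d-2$ and $d-1$ then lie outside $U_L$. This proves $V(k,z)\to0$. By (4), it also gives $(p,z)\in T_L$ and
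$$y_{d-2}\in D:=\{y:(y,p),(p,y)\in T_L\}.$$
In particular, $k\in A'$.

Let $u$ be the first index with $y_u\in D$. Suppose that $u\ge2$ and that steps $u-1$ and $u$ both lie in $T_L$. Since $y_{u-1}\notin D$, (4) forces one of them into $U_L$. As $(y_u,z)\in T_L$, this gives $(k,z)\in Z_HU_LT_L$, a contradiction. Hence the prefixes with a given $u\ge2$ have total weight at most $2N\gamma_{u-1}^\nu$. Those with $u\le1$ have total weight at most $1$, and at most $2N\gamma^\nu$ if $k\notin A$.

Starting from $k_0$, any given state of $D$ is reached at index $u$ with probability at least $\gamma_0\cdots\gamma_u\ge\gamma_u^2$. So the continuation from that state to $z$ has weight at most $\gamma_u^{-2}V(k_0,z)$. Summing over $u$ proves (6).

Reading paths backwards gives the mirror statements for $V'$, with $B,B'$ in place of $A,A'$.

*Step 2.* Let $(k,l)\notin F$. Since $W^\infty\subseteq F$, Step 1 and its mirror apply to every non-negligible term $V(k,z)C(\gamma_d)(z,z')V'(z',l)$. Hence $P(k,l)\to0$, and $P(k,l)$ is bounded in terms of any entry of $P$ in $A\times B$. Put $\pi=P(i,j)\to0$. Along a subsequence, the ratios $P(k,l)/\pi$ with $(k,l)\notin F$ converge. Their limits are

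- between $\gamma^{10}$ and $\gamma^{-10}$ on $A\times B$;
- at most $\gamma^{\nu-10}$ off $A\times B$;
- zero off $A'\times B'$.

Let $E$, as in (1), realize $F$. The invariance of $H$ and $J$ has two consequences. The sets $B,B'$ are unions of classes. A state belongs to $A$ (or $A'$) exactly when its row in $F$ contains a class lying in $A$ (or $A'$).

Now $(EPE)^{\lceil\gamma^{11}/\pi\rceil}$ converges to $\sum_{a,b}\exp(\gamma^{11}\Omega)_{ab}\,u_av_b^\top$. Here $\Omega$ is a Markov generator on the classes, whose rates obey the three bounds above up to constants. The limit is at least $c\gamma^{21}$ on $F\cup(A\times B)$ and is $O(\gamma)$ off $F$. Considering the first and last jumps shows that it is $O(\gamma^\nu)$ off $F\cup(A\times B)$ and zero off $F\cup(A'\times B')$. Since $\nu$ is arbitrary, a change of parameter gives (5).

Finally, replace $H$ by $(Z_H,Z_H,Z_H;i,p)L$, and $J$ symmetrically. The hypotheses are unchanged, while $A,B$ become $A',B'$. The same construction then realizes the relation $F\cup(A'\times B')$. ∎

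### B. Tame families

We now prepare the proof of Theorem 3(a). The letter $c$ denotes positive constants that are uniform over the families considered. We use marked matrices with entries in $[0,\infty]$, and set $0\cdot\infty=0$. With this convention, a limit of products is at least the product of the limits.

An *inlet* is a triple of schemes $(H,L,C)$ with marks $(i,p),(p,p),(p,j)$ such that $L^2=L$, $HL=H$ and $LC=C$. A matrix $X$ with mark $(i,j)$ *dominates* an object with the same mark, with constant $c$, in the following cases:

- a scheme, if $X>0$ on $Z$ and $X\ge c$ on $T$;
- a channel, if $X>0$ on $W$, $X=\infty$ on $W^\infty$, and $X\ge c$ on $A\times B$;
- an inlet, if $X>0$ on $Z_HT_C$, $X=\infty$ on $Z_HU_LT_C$, and $X\ge c$ on $A\times\{j\}$.

*Outlets* $(C,M,J)$ and their domination are defined symmetrically. The next lemma follows by multiplying the adjacent schemes.

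**Lemma 1.** A matrix that dominates a channel also dominates the inlet $(H,L,CJ)$ and the outlet $(HC,M,J)$. If $X,X'$ have matching marks, domination passes to $XX'$ with the product of the constants, as follows:

- two schemes give a scheme;
- a scheme and a channel, in either order, give a channel;
- an inlet followed by an outlet gives a channel;
- an inlet gives an inlet as soon as $X'\ge c$ on $T_S$ for a scheme $S$ with the mark of $X'$.

Let $|X|$, the *size* of $X$, be its largest entry. All families of marked real matrices below have row sums that are bounded below and, within each matrix, uniformly comparable. Hence $|XX'|$ is comparable to $|X||X'|$.

**Definition 6.** Such a family is *tame* if for each $\Lambda$ there is $c>0$ with the following property. For every $X$ in its closure in $[0,\infty]^{Q\times Q}$:

- if $|X|=\infty$, then $X$ dominates a channel with constant $c$;
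- if $|X|<\infty$, then $X$ dominates a scheme with constant $c$, and moreover $X\ge\Lambda$ on its relation $U$ whenever $|X|\ge1/c$.

A set $\mathcal F$ of stochastic matrices is *good* if every matrix in its closure has support in $\mathcal R$, and the family of all $P/P(i,j)$, with $P\in\mathcal F$, $P(i,j)>0$ and mark $(i,j)$, is tame.

**Lemma 2.**

**(a)** Tameness is preserved by finite unions, by changing entries by bounded factors, and by forming products $XX'$ with matching marks. Goodness is preserved by closure, finite unions and products $\mathcal F\mathcal F'$.

**(b)** Let $\mathcal Y$ be tame and $\kappa>0$. Suppose every member $X$ of a family satisfies $X\ge c\int Y\,d\mu$, where $\mu$ is a probability measure on members of $\mathcal Y$ with the same mark and $|Y|\ge c|X|^\kappa$. Then this family is tame.

**(c)** If $\mathcal F$ is good, then for every $\theta>0$ there is $\theta'>0$ such that each $P\in\mathcal F$ admits $R\in\mathcal R$ with $\{P\ge\theta\}\subseteq R\subseteq\{P\ge\theta'\}$.

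*Proof.* (a) Only products need comment. Pass to limits in both factors and use Lemma 1. If a finite product is large, then one factor is large. For the other factor use Definition 6 with $\Lambda=1$, obtaining a constant $c_1$. For the large factor use it with $\Lambda/c_1$. For good sets, note that $(PP')(i,j)\le NP(i,y)P'(y,j)$ for some $y$.

(b) By weak compactness and Fatou's lemma, the hypothesis extends to the closures. If $X$ is infinite, then so is almost every $Y$. If $X$ is finite, then so is almost every $Y$. There are finitely many schemes and channels, so one of them serves a set of matrices $Y$ of uniformly positive measure. Integrate over this set.

(c) Otherwise, take a convergent sequence of counterexamples with $\theta'\to0$. The support of its limit works for all late terms, a contradiction. ∎

### C. Stable sequences and their windows

In this subsection and the next, fix a closed good set $\mathcal F$, a reduced $F\in\mathcal R$, a matrix $E$ as in (1), and $\beta\in(0,1/2]$. Write $P_{s,t}=P_{s+1}\cdots P_t$, and likewise for other sequences. Call $P_1,\dots,P_m\in\mathcal F$ *stable* if, for all $s<t$,
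$$P_{s,t}\ge2\beta E,\qquad P_{s,t}(k,l)\le\beta^3/N\ \text{ for }k,l\text{ in different classes of }F.\tag{7}$$
Put
$$G_k=P_k-\beta E,\qquad X_k=P_k-\beta^2E.$$
Then $P_k/2\le G_k\le X_k\le P_k$ and $X_k\ge(1-\beta/2)P_k$.

For a stable sequence of length $\ell\ge0$ with $\gamma=G_{0,\ell}(i,j)>0$, we call $X_{0,\ell}/\gamma$ a *window matrix* of weight $\gamma$ and mark $(i,j)$. The row sums of $G_k$ and $X_k$ are $1-\beta$ and $1-\beta^2$. Hence the size of a window matrix lies between $\gamma^{-1/2}/N$ and $\gamma^{-1}$.

**Lemma 3.** There are $c>0$ and $\kappa>1$ such that every window matrix of length $\ell$ dominates a scheme with constant $c$ and is at least $c\kappa^\ell$ on its relation $U$.

*Proof.* Divide all $X_k$ and $G_k$ by $1-\beta/2$. Then $X_{s,t}\ge2\beta E$, and the $G_k$ have row sums $\rho<1$. Choose $\ell_0$ with $\rho^{\ell_0}\le1/(4N)$, large enough for the use of Ramsey's theorem below. Lengths below $\ell_0$ are covered by Lemma 2(a). Otherwise, divide the sequence into $r$ groups of lengths between $\ell_0$ and $2\ell_0$, with products $X^u,G^u$.

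*Step 1: one group.* Let $g=G^u(y,y')>0$. We find a scheme with mark $(y,y')$ that is dominated by $X^u/g$ and has one of two properties:

1. $X^u\ge4Ng$ on $U$.
2. The group can be cut in two parts so that, for each $(k,l)\in U$, there is an $F$-recurrent state $a$ whose entry $(k,a)$ in the first part and entry $(a,l)$ in the second part are at least $c$.

If $X^u(y,y')$ is small enough, Lemma 2(a) gives property 1. Otherwise, some path from $y$ to $y'$ through the group has all its transitions bounded below by a constant. By Lemma 2(c), each factor is at least $c$ on a relation in $\mathcal R$ that contains both $F$ and the corresponding transition.

By Ramsey's theorem, there are three cuts at which the path has the same state, and between any two of which these relations have the same product $R$. Thus $R=R^2$. Use the scheme from (R3) between the outer two cuts, and flat schemes elsewhere. Let $(k,l)\in R^\sharp$ and choose $a$ with $(l,a)\in F\subseteq R$. Then $(k,a),(a,l)\in R$. This gives property 2 at the middle cut.

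*Step 2: routes in $U$.* For a path $\omega=(i=\omega_0,\dots,\omega_r=j)$ with all $g_u=G^u(\omega_{u-1},\omega_u)>0$, take the schemes $S_u$ from Step 1. Suppose that $(z_{u-1},z_u)\in U_{S_u}$ for $s<u\le t$. Then
$$(X^{s+1}\cdots X^t)(z_s,z_t)\ge c\prod_{s<u\le t}4Ng_u.\tag{8}$$
Indeed, at the first group with property 2, go to the recurrent state $a$ that it supplies. Move directly to the last group supplying the same $a$, at a constant cost since $X_{\cdot,\cdot}\ge2\beta E$. Then continue in the same way. At most $N$ such moves occur. The skipped factors $4Ng_u$ are at most one, and all remaining groups have property 1.

*Step 3: summation.* Some scheme $S$ equals $S_1\cdots S_r$ for a set of paths $\omega$ of total weight at least $c\gamma$. Clearly $X_{0,\ell}>0$ on $Z_S$. Fix $(k,l)\in T_S$. For each such $\omega$, choose a route $k=z_0,\dots,z_r=l$ with steps in the relations $T_{S_u}$. If $(k,l)\in U_S$, choose all steps in the $U_{S_u}$.

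By (8), the paths $\omega$ whose routes stay in the $U_{S_u}$ have total weight $O(4^{-r})X_{0,\ell}(k,l)$, since there are at most $N^r$ of them. This proves the bound on $U_S$.

For the other paths, let $s$ and $t$ be the first and last steps outside the $U_{S_u}$. If $s<t$, then (4) lets the route join $\omega$ at step $s$ and leave it at step $t$. Fix $s$, $t$, $\omega_0,\dots,\omega_s$ and $\omega_{t-1},\dots,\omega_r$. Use (8) on the two outer parts and $X\ge G$ on the middle part. The paths with these data then have total weight
$$O\big((4N)^{-(s+r-t)}\big)X_{0,\ell}(k,l).$$
If $s=t$, the same bound follows from the route itself. There are $O(N^{s+r-t})$ choices of the fixed states. Summing over them and over $s,t$ gives $\gamma=O(X_{0,\ell}(k,l))$. ∎

**Lemma 4.** The family of window matrices is tame.

*Proof.* A finite limit is itself a window matrix. For these, use Lemma 3 when $c\kappa^\ell\ge\Lambda$, and Lemma 2(a) otherwise.

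Now let $X=\lim X_{0,\ell}/\gamma$ with $\gamma\to0$. Pass to a subsequence along which $\ell$ is constant or tends to infinity, and along which all the countably many quantities used below converge. Write $\bar X_d,\bar G_d$ for the limits of the factors with a fixed index $d$. We first show that $X$ dominates an inlet, with a uniform constant.

Give each path from $i$ to $j$ its $G$-weight divided by $\gamma$. Call a transition $\alpha=(d,y,y')$ *vanishing* if $\bar G_d(y,y')=0$. The limiting probability that $\alpha$ is the first vanishing transition is
$$p_\alpha=\lim\bar G_{0,d-1}(i,y)\,G_d(y,y')\,G_{d,\ell}(y',j)/\gamma.$$

*Case 1: $\sum p_\alpha>1/2$.* This always holds when $\ell$ is constant. Keep finitely many $\alpha$ with $p_\alpha>0$ and total probability above $1/2$. Let $\tau\to0$ be the square root of the largest of their weights $G_d(y,y')$. Entrywise,
$$X_d\ge(1-o(1))\bar X_d+\min(X_d,\tau).$$
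Expand the product according to the first use of the second summand. This gives
$$X\ge N^{-2}\sum_\alpha p_\alpha\ \frac{\bar X_{0,d-1}}{\bar G_{0,d-1}(i,y)}\cdot\lim\frac{X_d}{G_d(y,y')}\cdot\lim\frac{X_{d,\ell}}{G_{d,\ell}(y',j)}.\tag{9}$$
The first factor dominates a scheme, by Lemma 3. The second dominates a channel, since $\mathcal F$ is good. The third is at least $c$ on the relation $T$ of a scheme, again by Lemma 3. So each product dominates an inlet with a uniform constant. One inlet accounts for a uniformly positive share of $\sum p_\alpha$, and $X$ dominates it.

*Case 2: $\sum p_\alpha\le1/2$.* Then $\ell\to\infty$, and the initial parts of the paths have a limiting law. Let $\mathcal E_d$ be the event that the first $d$ transitions are not vanishing and end at a state $p$. For some $p$, it has probability at least $1/(2N)$ for infinitely many $d$.

Fix $e$ such that $S^e$ is idempotent for every scheme $S$ with a diagonal mark, and put $k=3e+1$. By Jensen's inequality, any sufficiently large collection of these events contains $k$ whose intersection has probability at least $(2N)^{-k}/2$. By the infinite Ramsey theorem, there is an infinite set of indices in which every $k$-tuple has this property. For $d_0<\dots<d_{3e}$ in this set, it follows that
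$$X\ge c\ \frac{\bar X_{0,d_0}}{\bar G_{0,d_0}(i,p)}\ \prod_{u=1}^{3e}\frac{\bar X_{d_{u-1},d_u}}{\bar G_{d_{u-1},d_u}(p,p)}\ \lim\frac{X_{d_{3e},\ell}}{G_{d_{3e},\ell}(p,j)}.\tag{10}$$
Thin the set again so that Lemma 3 always gives the same scheme $H_0$ for the first factor, $S$ for the middle factors, and $C_0$ for the last. Put $L=S^e$, $H=H_0L$ and $C=LC_0$.

By (10), $X>0$ on $Z_HT_C$ and $X\ge c$ on $A\times\{j\}$. Now fix $d_0,\dots,d_e$ and let $d_{e+1}\to\infty$. The fixed prefix is positive on $Z_H$. The next factor tends to infinity on $U_S$. All later factors are at least $c$ on their relations $T$. Hence $X=\infty$ on $Z_HU_LT_C$, and $X$ dominates the inlet $(H,L,C)$.

Starting from the right end shows in the same way that $X$ dominates an outlet.

It remains to obtain a channel. If $\ell\to\infty$, cut in the middle at a state carrying at least $1/N$ of the weight. Multiply an inlet for the left half by an outlet for the right half. If $\ell$ is constant, return to (9). Its third factor dominates a scheme if it is finite, and an outlet otherwise. Each product therefore dominates a channel, and so does $X$. ∎

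### D. Products of stable sequences

**Lemma 5.** The products of all stable sequences form a good set.

*Proof.* Let $P=P_{0,m}$. For a *window* $w=(s,t)$, $0\le s<t\le m+1$, write $X_w=X_{s+1}\cdots X_{t-1}$, and likewise $G_w$. For $1\le s<t\le m$, put
$$O_w=\sum_{a\ne b}(v_a^\top X_wu_b)\,u_av_b^\top,$$
and let $\|O_w\|$ be the sum of its entries. Off $F$, we have $O_w=EX_wE$.

A *string* is a sequence of windows $w_0,\dots,w_{q+1}$, $0\le q<N$. The first starts at $0$, the last ends at $m+1$, and each starts no earlier than its predecessor ends.

*Step 1: resets.* Interpret $P_k=\beta^2E+X_k$ as a step of a random walk. Independently at each step, with probability $\beta^2$, a *reset* occurs and the walk moves according to $E$, landing in some class.

Start the walk with law $v_a$ after step $s$. If a reset takes it to another class by step $t$, it is in that class at time $t$ with conditional probability at least $2\beta$. By (7), such a change has probability at most $\beta^2/2$. Hence, with probability at least $\beta^2/2$, step $t$ is a reset and no change of class has occurred.

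Consider the events that specify the first reset, the last reset, and all pairs of consecutive resets at which the class changes. These events are disjoint. Each stretch with no change of class costs only a constant factor. Therefore
$$\sum_w\|O_w\|\le1/c,\qquad\sum_{\text{strings}}X_{w_0}E\,O_{w_1}\cdots O_{w_q}\,EX_{w_{q+1}}\le P/c.\tag{11}$$
For the first inequality, start from each class after step $1$ and specify only the first change.

*Step 2: expansion of an entry.* Fix $(i,j)$ with $P(i,j)>0$, and choose a representative of each class. Now expand $P=\prod(\beta E+G_k)$. In each term, take the class at the first factor $E$, skip to the last factor $E$ with that class, take the next factor $E$, and continue. The skipped stretches have total weight at most one.

Hence either $G_{0,m}(i,j)\ge cP(i,j)$, or there are distinct representatives $a_0,\dots,a_q$ such that
$$\Sigma:=\sum_{\text{strings}}\gamma_0(w_0)\cdots\gamma_{q+1}(w_{q+1})\ge cP(i,j).$$
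Here $q$ is fixed, and
$$\gamma_0(w)=(G_wE)(i,a_0),\quad\gamma_k(w)=(EG_wE)(a_{k-1},a_k),\quad\gamma_{q+1}(w)=(EG_w)(a_q,j).$$
In the first case, $P/P(i,j)$ is bounded below by a single window matrix, as Lemma 2(b) requires. Consider the second case, discarding strings of weight zero. By (11), $\Sigma\le P(i,j)/c$.

Put $\epsilon=\Sigma^{1/(q+2)}$. Let $f_k(t)$ be the total weight of the initial parts $w_0,\dots,w_k$ that end by time $t$. For $1\le k\le q$, call $w=(s,t)$ *$k$-special* if
$$f_{k-1}(s)\ge\epsilon^k,\qquad f_k(t)<\epsilon^{k+1}.$$
Evaluating $f_k$ at the latest end of such a window shows that their weights $\gamma_k$ sum to at most $\epsilon$.

Every string has $\gamma_0\le\epsilon$, or $\gamma_{q+1}\le\epsilon$, or a $k$-special window $w_k$. Indeed, let $t_k$ be the end of $w_k$. If the first two alternatives fail, then $f_0(t_0)>\epsilon$ and $f_q(t_q)<\epsilon^{q+1}$. Take the first $k$ with $f_k(t_k)<\epsilon^{k+1}$.

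Define $Y_0(w)=X_wE$, $Y_{q+1}(w)=EX_w$, and
$$Y_k(w)=O_w+\big(\|O_w\|+\mathbf 1_{\{w\text{ is }k\text{-special}\}}\,\gamma_k(w)/\epsilon\big)E\qquad(1\le k\le q).$$
The coefficients of $E$ have a bounded sum over $w$. Expanding the products and using (11), we get
$$\frac{P}{P(i,j)}\ge c\sum_{\text{strings}}\frac{\gamma_0\cdots\gamma_{q+1}}{\Sigma}\ \prod_{k=0}^{q+1}\frac{Y_k}{\gamma_k}.\tag{12}$$
By the preceding paragraph, each product on the right has size at least $c\epsilon^{-1/2}$.

*Step 3: tameness.* The end factors in (12) form tame families, by Lemmas 4 and 2(a). So do the matrices $EX_wE/\gamma_k$. Let $Y$ be a limit of middle factors $Y_k/\gamma_k$, and let $X$ be a corresponding limit of $EX_wE/\gamma_k$. Then
$$Y=X\text{ off }F,\qquad Y\ge c|Y|\text{ on }F.$$
Moreover, $|Y_k|$ is bounded. So if $Y$ is large or infinite, then $\gamma_k$ is small, and $X$ is large or infinite as well.

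If $X$ is finite, or if both are infinite, the scheme or channel for $X$ therefore serves for $Y$. Suppose that $X$ is infinite and $Y$ is finite. Since $X\ge EXE$, we may multiply its channel by flat schemes of $F$ on both sides. Finiteness of $Y$ gives $W^\infty\subseteq F$, and the mark lies outside $F$. Thus (R4) applies. The resulting scheme is dominated by $Y$, and $Y\ge c|Y|$ on its relation $U=F$.

So the middle factors form a tame family. By (12) and Lemma 2, the family of all $P/P(i,j)$ is tame.

We record one more consequence. Each finite limit factor is positive on a member of $\mathcal R$ that contains $F$ and its mark. For a finite window take its whole support, and otherwise take the relation $Z$ supplied by (R4). Passing to a limit measure in (12), as in Lemma 2(b), gives:

$(*)$ If $\bar P$ is a limit of products of stable sequences, then every positive entry of $\bar P$ lies in some $R\in\mathcal R$ with $F\subseteq R\subseteq\operatorname{supp}\bar P$.

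*Step 4: exact supports.* We prove $\operatorname{supp}\bar P\in\mathcal R$ by induction on the cardinality of $\Gamma=\operatorname{supp}(E\bar PE)$. Fix a small $\epsilon>0$ and consider a product $P$ approximating $\bar P$.

Assign the mass $\|O_w\|$ to the left end of $w$. By (11), there is a set $\mathcal J$ of $O(1/\epsilon)$ indices, containing $0$ and $m+1$, such that each gap of $\mathcal J$ has mass at most $\epsilon$. For $s<t$ in one gap, a union bound over the changes of class gives
$$EP_{s+1}\cdots P_{t-1}E=E+O(\epsilon).\tag{13}$$

Let $\mathcal J_d$ consist of the steps at distance exactly $d\ge1$ from $\mathcal J$. Let $\mathcal E_d$ be the event that all of them are resets. These events are independent, and each has probability at least $\beta^{4|\mathcal J|}$. For any event $\mathcal E$, Bessel's inequality gives
$$\sum_d\Pr(\mathcal E_d)\,\big|\Pr(\mathcal E\mid\mathcal E_d)-\Pr(\mathcal E)\big|^2\le1.$$
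Hence, for some $d$ bounded in terms of $\epsilon$, replacing the factors indexed by $\mathcal J_d$ with $E$ changes every entry of $P$ by at most $\epsilon$. The new product is also at most $\beta^{-4|\mathcal J|}P$.

The remaining factors form a bounded number of runs. Each run either has bounded length, or is flanked by two copies of $E$ and satisfies (13). Pass to a subsequence along which all runs converge. Runs of the first kind have limit supports in $\mathcal R$. Runs of the second kind, taken with their flanks, have limit supports between $F$ and $\Gamma$. Those different from $\Gamma$ belong to $\mathcal R$ by induction.

Suppose at least $N^2$ runs of the second kind have support $\Gamma$. Then $\Gamma^{N^2}\subseteq\Gamma$. By $(*)$, $\Gamma$ is covered by at most $N^2$ relations $FRF\in\mathcal R$ lying between $F$ and $\Gamma$. Their product equals $\Gamma$, so $\Gamma\in\mathcal R$.

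If there are fewer such runs, replace each by $E$. By (13), this changes the product by $O(\epsilon)$, and it does not enlarge the support.

In both cases we obtain a matrix within $O(\epsilon)$ of $\bar P$ whose support belongs to $\mathcal R$ and is contained in that of $\bar P$. For small $\epsilon$ the two supports coincide. ∎

### E. Proof of Theorem 3(a)

For a stochastic matrix $P$, put
$$\phi_r(P)=\max_{D\subseteq Q,\ |D|\le r}\ \min_k\ \sum_{l\in D}P(k,l).$$
Then $\phi_0=0$, $\phi_N=1$, and $\phi_r(P'P)\ge\phi_r(P)$ for stochastic $P'$.

**Lemma 6.** If $\mathcal F$ is good and $\inf_{\mathcal F}\phi_r>0$ for some $r\ge1$, then the set of all products of its members is good.

*Proof.* It suffices to find $\delta>0$ such that the products with $\phi_{r-1}<\delta$ form a good set. For $r=1$ these are all products. For $r>1$, cut any product greedily into shortest pieces with $\phi_{r-1}\ge\delta$, followed by a remainder. The remainder, and each piece without its last factor, is empty or has $\phi_{r-1}<\delta$. So the pieces form a good set, and induction on $r$ applies to it.

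Use Lemma 2(c) to label each member of $\mathcal F$ with a relation in $\mathcal R$ on which it is uniformly positive, and whose rows all meet one set of at most $r$ states. Divide a product $P_{0,m}$ into groups of a fixed large length. By Ramsey's theorem, each full group contains cuts $u<v<u'$ such that the product of the labels between any two of them is the same idempotent $R$. The relation $F=R^\sharp\in\mathcal R$ has at most $r$ classes. Both $P_{u,v}$ and $P_{v,u'}$ are at least a fixed $c_1>0$ on $F$.

Call $v$ a *marker*. Give it the color $(F,\tau)$, where $\tau:Q\to Q$ satisfies $P_{v,m}(k,\tau(k))\ge1/N$ for all $k$. Put
$$\beta=c_1^2/(2N),\qquad\delta=c_1\beta^3/N^2,$$
and suppose that $\phi_{r-1}(P_{0,m})<\delta$. We claim that the product between any two markers $v_1<v_2$ of the same color satisfies (7).

Suppose that $P_{v_1,v_2}(k,l)>\beta^3/N$ for $k,l$ in different classes. Choose representatives of the classes that include $k$ and $l$. Let $D$ consist of the images under $\tau$ of the representatives other than $k$. From the cut $v_1$, every representative, including $k$, reaches $D$ at the cut $m$ with probability at least $\beta^3/N^2$. Every row of $P_{u_1,v_1}$ gives some representative weight at least $c_1$. Since $|D|\le r-1$, we get $\phi_{r-1}(P_{0,m})\ge\delta$, a contradiction.

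Next, let $(k,l)\in F$. We have $P_{v_1,u_1'}(k,l)\ge c_1$. Row $l$ of $P_{u_1',u_2}P_{u_2,v_2}$ is at least $c_1/N$ throughout some class. Taking $k=l$ and using the previous paragraph shows that this is the class of $l$. Hence $P_{v_1,v_2}\ge2\beta$ on $F$, which proves the claim.

Consider the subproducts of all such products whose ends are markers, $0$ or $m$, and which contain markers of at most $b$ colors in their interior. They form a good set, by induction on $b$. For $b=0$ they have bounded length. For $b>0$, cut at all interior markers of one color. The pieces contain fewer colors, and the pieces between these markers form a stable sequence. Lemmas 5 and 2(a) apply. There are finitely many colors, so the proof is complete. ∎

The generators in Theorem 3(a) form a good set. Indeed, their normalized matrices have size at most $1/\eta$ and dominate flat schemes. Lemma 6 with $r=N$ proves Theorem 3(a). ∎

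### F. Proofs of Theorems 1 and 2

**Lemma 7.** Suppose there is no split, and let $\eta>0$. Consider stochastic matrices labelled by types $(R,\mathcal G)$, each having support $R$ and positive entries at least $\eta$. There is $m_0$ such that any product of $m_0$ consecutive stretches, each with a rooted union of graphs, multiplies the spread of every vector by at most $1/4$.

*Proof.* Otherwise, there are trajectories in $[0,1]^Q$ whose spread stays at least $1/4$ over arbitrarily many stretches. By the pigeonhole principle, the vectors at some two ends of stretches are arbitrarily close. Along a subsequence, both tend to the same nonconstant vector $z$, and the set of types used between them is fixed.

For each of these types, write the intervening product as $P'PP''$, with $P$ of that type, and pass to limits. The limit product fixes $z$. So the sets on which $z$ is maximal and minimal are closed for its support. By Theorem 3(a), the limits of $P'$ and $P''$ have supports in $\mathcal R$. All these types are therefore harmless, and we have a split. ∎

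**Statement 4 implies statement 1 and the rate estimate.** Fix a solution of a $\mathfrak G$-algorithm (2). Divide time into periods of length $\bar h+1$. At the end of period $k$, let $z(k)$ list each agent's current value and its maximum and minimum over that period.

Put $\lambda(t)=2\max_i\sum_{j\ne i}a_{ij}(t)$. Its integral over a period is at most some $\mu<\infty$. When $\lambda(t)>0$, the numbers $a_{ij}(t)/\lambda(t)$, completed by diagonal entries, form a stochastic matrix. Its positive entries are at least $\eta_0=1/(2nK)$.

On period $k+1$, take a Poisson process of intensity $\lambda$. Starting from the current values, perform an averaging step with these weights and the given delays at each point. A delayed value of agent $j$ from the previous period is a convex combination of $z_{j+}(k)$ and $z_{j-}(k)$. Replace it by one of the two, chosen independently with the corresponding probabilities. By the compensation formula, the expected values solve (2) on this period, so they equal $x(t)$.

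Sample the random values at the end of the period and at the deterministic times when each $x_i$ attains its extrema. This defines a random block, with matrix $\Pi_k$, such that $z(k+1)=\mathbb E[\Pi_k]z(k)$.

Every configuration of points has a subconfiguration of the same type with at most $4n^2$ points. Let $\mu_k\le\mu$ be the mean number of points. Counting such subconfigurations by the multivariate Mecke formula [18] gives, for each type $\theta$,
$$\Pr(\text{type }\theta)\le e^{\mu_k}\Pr(\text{type }\theta\text{ and at most }4n^2\text{ points}).$$
Hence $\hat\Pi_k=\mathbb E[\Pi_k\mid\text{type}]$ has positive entries at least $e^{-\mu}\eta_0^{4n^2}$. Take these matrices independent for different periods. Then
$$z(k')=\mathbb E\big[\hat\Pi_{k'-1}\cdots\hat\Pi_k\big]z(k).$$

An $\varepsilon$-connected interval has $\lambda$-mass at least $\varepsilon$. So among $m$ consecutive such intervals, we can select at least $cm-O(1)$ that meet pairwise disjoint sets of periods and avoid the first two and last two periods.

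On each selected interval, the graphs at the Poisson points cover a spanning tree with probability at least $(1-e^{-\varepsilon})^{n-1}$. This holds because increasing events of a Poisson process are positively correlated [18]. The events for different intervals are independent.

For large $m$, Lemma 7 thus applies with probability at least $3/4$. The spread is convex and never increases under a stochastic matrix, so it is multiplied by at most $1/4+1/4$. The same bound follows for $\Delta$. A rooted persistent graph provides infinitely many such sequences of intervals, and so $\Delta\to0$.

**Statement 1 implies statement 2.** We use the embedding from [1]. A solution of (3) is the restriction to the integers of a solution of (2). On $[k,k+1)$, the latter has delays $t-k+h_{ij}(k)$ and weights
$$a_{ij}(k)\,\frac{-\ln a_{ii}(k)}{1-a_{ii}(k)},$$
where the fraction is read as $1$ if $a_{ii}(k)=1$. This fraction lies between $1$ and a constant. Hence Assumption 1, Definition 1, the persistent graph and $\varepsilon$-connectedness are all preserved. The rate estimate carries over as well. Statement 2 trivially implies statement 3.

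**Statement 3 implies statement 4.** Let $S_1,S_2$ be a split. For each type, fix a block with at most $4n^2$ steps, and use these block matrices in Theorem 3(b).

A tilt of a block matrix is the matrix of the same block with different weights. To see this, run the block on the input $g$, and multiply the weight with which a number $y'$ enters a number $y$ by $y'/y$. The new weights sum to one, and the factors telescope along paths. If $1\le g_k\le s$, the weights decrease by at most the factor $s$.

So every relation in $\mathcal R$ is the support of a limit of products of blocks, all with one positive lower bound on their weights. For each harmless type, take matrices realizing $R'RR''$, and multiply the results over all harmless types. Both $S_1$ and $S_2$ are closed for this product.

Approximating the limits gives finite sequences of blocks, which we call rounds. Round $r\ge1$ contains every harmless type, and each of its rows indexed by $S_b$ puts mass at least $1-2^{-r-2}$ on $S_b$, for $b=1,2$.

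Concatenate the rounds. A memory cell always holds a value from the preceding block. The result is therefore a $\mathfrak G$-algorithm (3) with uniformly positive weights and delays at most $8n^2$. Its persistent graph is rooted.

Start from $z\in[0,1]^Q$ equal to $0$ on $S_1$ and $1$ on $S_2$, placing the memory cells in the initial history. After every round, the coordinates in $S_1$ are at most $1/4$ and those in $S_2$ are at least $3/4$. Consensus fails. This proves Theorem 1. ∎

For Theorem 2, sufficiency follows directly from Lemma 7. Necessity follows from the last construction, because a tilt of a one-step matrix is a one-step matrix with the same graph and delays. ∎

## VII. Conclusion

For arbitrarily switched graphs with comparable simultaneous weights and bounded delays, under Assumption 1, persistent connectivity suffices for consensus exactly when the family has no split. The test is finite and is the same in continuous and discrete time. If the family has a split, discrete-time delays of at most $8n^2$ already produce a counterexample.

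The criterion concerns a family of graphs together with all admissible weights. It does not decide consensus for one prescribed signal or for prescribed numerical weights. We have not determined the exact computational complexity, the best delay bound in statement 3, or an explicit value of the number $m$ in Theorem 1.
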